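# Lower Bounds on Copositive Prices for Discrete Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Copositive duality closes the duality gap of unit commitment, and Guo, Bodur and Taylor proposed using its multipliers as electricity prices. We ask how large these prices must be. Consider a one-period market with $N$ generators, independent uniform capacities, start-up costs equal to capacity, no production costs, and load near half of total capacity. Its optimal cost is $\Theta(N)$. With high probability, every copositive dual solution that closes half of the gap left by convex hull pricing pays at least $2^{N-o(N)}$, and some exact solution pays at most $2^{N+o(N)}$. Higher-order lifting does not lower the exponent: every polynomial price of degree $o(N)$ that closes half of the gap has root mean square at least $2^{N-o(N)}$ over the commitments. The proof rests on a sharp bound for low-degree polynomials that have the sign of a random linear form. We also show that exact copositive prices are never revenue neutral in a one-period market where at least two generators produce and one of them is part-loaded with a positive start-up cost.

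## 1 Introduction

Markets with start-up decisions usually have no linear price that supports the efficient dispatch. Convex hull pricing (CHP) comes as close as a linear price can, and the remaining duality gap is paid as uplift. Guo et al. (2021) proposed to remove this gap. They write unit commitment (UC) as a completely positive program (CPP), following Burer (2009), and take prices from the dual copositive program (COP). Their COP pricing is revenue neutral if their dual attains the optimal cost. Their modified COP pricing covers each generator's cost through uniform prices alone.

This paper studies how far that approach can be taken. One might hope to prove the strong duality hypothesis, to select moderate prices among the dual optima, or to obtain such prices from a stronger lifting. We give obstacles to all three. None is computational, so each persists even if copositivity can be tested for free.

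Our contributions are the following.

(1) We determine the size of COP prices in a random one-period market whose start-up costs equal its capacities and whose load is near half of total capacity. With high probability, CHP needs an uplift of only $2^{-N+o(N)}$. Removing half of it forces a payment of $2^{N-o(N)}$, and this exponent is attained (Theorem 3).

(2) In the same market, the exponent is unchanged for every polynomial price of degree $o(N)$, when size is measured by the root mean square over commitments. This covers completely positive tensor liftings of sublinear order in the same variables. Prices remain exponential up to degree $N/1000$, whereas degree $N$ admits prices of polynomial size (Theorem 5).

(3) Behind both results is a theorem on Boolean functions. For independent weights uniform on $[1,2]$ and a threshold near zero, polynomials of degree $o(N)$ represent the halfspace with no better margin than the linear form itself, up to a factor $2^{o(N)}$ (Theorem 1 and Remark 2).

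(4) Polynomial overpayment occurs much more widely. In any one-period market with a part-loaded generator, exact uniform prices pay at least its start-up cost divided by the square of its market share (Theorem 2). In a random market with independent start-up costs per unit of capacity, they pay $\Omega(N^3/\log^2N)$ (Theorem 4).

Section 2 discusses earlier work, and Section 3 sets up the dual. Section 4 proves the theorem on polynomials. Sections 5 and 6 apply it to COP prices and to higher-order prices. Section 7 evaluates our bounds on two instances of Guo et al. (2021).

## 2 Literature Review

We draw on three lines of work, which we discuss in turn.

### 2.1 Copositive Programming

Brown et al. (2024) and Cifuentes et al. (2024) prove strong duality for Burer's reformulation when the feasible region is bounded. Cifuentes et al. also treat convex objectives, show that the dual need not be attained, and build nearly optimal dual solutions from squared residuals. Our upper bound uses their building blocks to obtain an exact solution. Peña et al. (2015) extend the reformulation to completely positive tensors.

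The multiplier of a squared constraint is an augmented Lagrangian penalty. Feizollahi et al. (2017) and Gu et al. (2020) study exact penalties for mixed-integer programs, chiefly norm penalties, which are not polynomials. O'Donnell (2017) shows that sum-of-squares certificates can need enormous coefficients. Our lower bounds use only the nonnegativity of the certificate.

### 2.2 Pricing for Nonconvex Markets

CHP is due to Hogan and Ring (2003) and Gribik et al. (2007). The journal version of our source (Guo et al., 2026a) states its guarantee as revenue adequacy. Our results are compatible with that guarantee, since they bound from below the excess of revenue over cost.

Ghosh et al. (2026) identify the marginal COP price with the derivative of the value function where it exists. Guo et al. (2026b) use the analogous marginal price of a semidefinite relaxation. We study the curvature of the tariff, which enters the payments of Guo et al. (2021) but not these marginal prices. Table 1 summarizes our bounds.

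Table 1: Payments under Exact COP Prices in One-Period Markets

| Market | Payment | Result |
|---|---|---|
| Capacities $O(1)$, load $\Theta(N)$, a part-loaded unit with start-up cost $\Omega(1)$ | $\Omega(N^2)$ | Theorem 2 |
| Random, with independent start-up costs per unit of capacity | $\Omega(N^3/\log^2N)$ | Theorem 4 |
| Random, with start-up cost equal to capacity | least payment $2^{N\pm o(N)}$ | Theorem 3 |

### 2.3 Sign Representation of Halfspaces

The closest mathematical work is by Sherstov (2013, 2021). He gives halfspaces for which every sign-representing polynomial of degree at most $cN$ has relative margin $2^{-\Omega(N)}$. These halfspaces are built from modular arithmetic, which permits a reduction to one variable, and the constant in the exponent is not determined. We treat independent weights with no such structure and obtain the exact exponent for degree $o(N)$.

We owe to Sherstov the idea that low-degree polynomials cannot distinguish nearby level sets of a linear form. Our Fourier estimate follows the second-moment analysis of number partitioning by Karmarkar et al. (1986). We also adapt to unequal weights the harmonic polynomials used on slices of the cube (see Filmus and Mossel, 2019). The main new step is Lemma 2, which lets us show that a weighted harmonic polynomial cannot be small throughout a thin slab.

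## 3 Duality for Unit Commitment

Section 3.1 states the model and its dual. Section 3.2 relates dual solutions to payments.

### 3.1 Preliminaries

Let $\mathbf x=(\mathbf x_1,\dots,\mathbf x_N)$ collect the variables of $N$ generators, including slacks. Let $P_t(\mathbf x)=\sum_g p_{gt}$ be the total output in period $t$. The UC problem is

$$v=\min\{\mathbf c^\top\mathbf x:\ P_t(\mathbf x)=d_t\ \forall t,\ \mathbf x\in\mathcal X\},\tag{1}$$

where $\mathcal X=\{\mathbf x\ge0:\mathbf a_j^\top\mathbf x=b_j\ \forall j,\ x_i\in\{0,1\}\ \forall i\in\mathcal B\}$ and each $\mathbf a_j$ involves one generator. We assume that an optimal solution $\mathbf x^*$ exists.

A *one-period market* has the form of Scarf's example in Guo et al. (2021). Its cost is $\sum_g(c_gp_g+F_gz_g)$ with $c_g,F_g\ge0$, and $\mathcal X$ is given by

$$z_g+\eta_g=1,\qquad p_g+\overline s_g=w_gz_g,\qquad p_g-\underline s_g=\underline P_gz_g,\qquad z_g\in\{0,1\}.\tag{2}$$

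Here $w_g$ is the capacity and $\underline P_g$ is the minimum output. Relaxing $z_g$ gives the convex hull of each generator's set. Hence the value $v_{\rm LP}$ of the linear relaxation is the dual value of CHP, and $v-v_{\rm LP}$ is its uplift.

We write the dual of Burer's CPP in terms of the polynomial

$$\begin{aligned}L(\mathbf x)={}&\mathbf c^\top\mathbf x-D-\sum_t\big[\lambda_t(P_t-d_t)+\Lambda_t(P_t^2-d_t^2)\big]\\&-\sum_j\big[\alpha_j(\mathbf a_j^\top\mathbf x-b_j)+\alpha_j'((\mathbf a_j^\top\mathbf x)^2-b_j^2)\big]-\sum_{i\in\mathcal B}\nu_i(x_i-x_i^2).\end{aligned}\tag{3}$$

Let $\Omega$ be the symmetric matrix with $L(\mathbf x)=(1,\mathbf x)^\top\Omega(1,\mathbf x)$. It is copositive exactly when $L\ge0$ on the nonnegative orthant. In that case we call the multipliers a *dual solution of value $D$*.

Since $L(\mathbf x^*)=v-D$, we have $D\le v$. A solution is *exact* if $D=v$. When the linear constraints bound the binary variables by one, the supremum of $D$ is $v$ (Cifuentes et al., 2024, Theorem 3).

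Put $\rho_t=-\Lambda_t$ and $\mu_t=\lambda_t+2\Lambda_td_t$. The second line of (3) vanishes on $\mathcal X$, so every dual solution satisfies

$$\mathbf c^\top\mathbf x-D\ \ge\ \sum_t\big[\mu_t(P_t-d_t)-\rho_t(P_t-d_t)^2\big]\qquad\forall\mathbf x\in\mathcal X.\tag{4}$$

### 3.2 Payments and Dual Value

Modified COP pricing pays the *uniform payment* $\Pi^{\rm u}$. COP pricing adds the availability payments, for a total of $\Pi$:

$$\Pi^{\rm u}=\sum_t(\lambda_td_t+\Lambda_td_t^2)=\sum_t(\mu_td_t+\rho_td_t^2),\qquad \Pi=\Pi^{\rm u}+\sum_j(\alpha_jb_j+\alpha'_jb_j^2).$$

Evaluating (3) at the origin gives $\Pi=D+L(\mathbf 0)$.

**Proposition 1.** *Every dual solution satisfies*
$$\Pi\ \ge\ v+\sum_t\rho_t\Big(d_t^2-\sum_g p_{gt}^{*2}\Big)-N(v-D).$$

*Proof.* Let $Q(\mathbf s)=L((1-s_1)\mathbf x_1^*,\dots,(1-s_N)\mathbf x_N^*)$, a quadratic in $\mathbf s$. Only the terms $P_t^2$ couple different generators. So, with $\mathbf e_g$ the unit vectors,
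$$Q(\mathbf 1)=\sum_gQ(\mathbf e_g)-(N-1)Q(\mathbf 0)+\sum_t\rho_t\sum_{g\ne g'}p^*_{gt}p^*_{g't}.$$
Now use $Q(\mathbf 1)=\Pi-D$, $Q(\mathbf 0)=v-D$ and $Q(\mathbf e_g)\ge0$. □

The dual printed in Guo et al. (2021) has no multiplier for the corner entry of the lifted matrix. It is therefore (3) with the added condition $L(\mathbf 0)=\Omega_{00}=0$. That condition makes the payment equal the dual value, but it can remove all the benefit of lifting.

**Proposition 2.** *In a one-period market with $\sum_g\underline P_g^2\le d^2$, the largest value of a dual solution with $L(\mathbf 0)=0$ is $v_{\rm LP}$.*

*Proof.* An optimal LP dual solution attains $v_{\rm LP}$. Conversely, suppose $L(\mathbf 0)=0$ and write $L(\mathbf x)=\mathbf l^\top\mathbf x+\mathbf x^\top H\mathbf x$. Scaling $\mathbf x$ toward zero and toward infinity shows that $\mathbf l\ge0$ and that $H$ is copositive.

Let $\bar{\mathbf x}$ solve the LP. Define three vectors supported on generator $g$: $\mathbf o_g$ is its off state, and $\mathbf u_g^-$ and $\mathbf u_g^+$ are its on states at minimum and maximum output. Put $\mathbf u=\sum_g\sqrt{\bar z_g}\,\mathbf u_g^+$ and $O=\sum_g(1-\bar z_g)\mathbf o_g\mathbf o_g^\top$. The matrices
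$$X^-=O+\sum_g\bar z_g\mathbf u_g^-\mathbf u_g^{-\top},\qquad X^+=O+\mathbf u\mathbf u^\top$$
are completely positive. Both satisfy the lifted squares of the equations in (2), and both have diagonal entry $\bar z_g$ at $z_g$.

Their lifted values of $P^2$ are $\sum_g\bar z_g\underline P_g^2\le d^2$ and $(\sum_g\sqrt{\bar z_g}w_g)^2\ge d^2$. Some convex combination $X$ therefore has lifted value $d^2$. All multiplier terms in (3) vanish at $(\bar{\mathbf x},X)$, so $v_{\rm LP}-D=\mathbf l^\top\bar{\mathbf x}+\mathrm{Tr}(HX)\ge0$. □

From now on we allow $L(\mathbf 0)>0$.

**Remark 1.** Adding a positive multiple of $\sum_t(P_t-d_t)^2$ to $L$ preserves feasibility and value (Cifuentes et al., 2024, Proposition 5). If all loads are positive, it raises the unit prices $\mu_t+\rho_td_t$ without bound. So if every generator that incurs a cost also produces, the revenue adequacy constraints of modified COP pricing leave the supremum of $D$ unchanged. Its optimal solutions are then exact, and our bounds apply to them.

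## 4 Polynomials Near a Random Hyperplane

We bound from below the size of a polynomial that has the sign of a random linear form. Section 4.1 divides the polynomial by the linear form. Section 4.2 gives two Fourier estimates, which Section 4.3 uses to show that the remainder cannot have the required sign.

Throughout this section $N$ is sufficiently large, and
$$\mathbf w\in[1,2]^N,\qquad|\beta|\le\sqrt N/2,\qquad\ell(\mathbf y)=\mathbf w^\top\mathbf y-\beta,\qquad0\le k\le N/1000.$$
All implied constants are absolute. Let $B=\sum_{j\le k}\binom Nj$. The standard binomial estimates give $9^k\le B\le2^{0.012N}$.

We identify a function on $\{\pm1\}^N$ with its multilinear expansion $f=\sum_Af_A\chi_A$, where $\chi_A=\prod_{j\in A}y_j$. Let $\mathbb E_{\mathbf y}$ denote the uniform average, and put $\|f\|^2=\mathbb E_{\mathbf y}|f|^2=\sum_A|f_A|^2$. If $\deg f\le k$, then $\max|f|\le\sqrt B\|f\|$.

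### 4.1 Division by the Linear Form

Write $\partial_{\mathbf u}=\sum_ju_j\,\partial/\partial y_j$. Call a real multilinear polynomial $h$ *harmonic* if $\partial_{\mathbf w}h=0$.

**Lemma 1.** *Every real $f$ of degree at most $k$ can be written on the cube as $f=h+\ell q$, where $h$ is harmonic of degree at most $k$ and $\max|q|\le B\|f\|$.*

*Proof.* The adjoint of $\partial_{\mathbf w}$ is given by $\partial_{\mathbf w}^*\chi_A=\sum_{j\notin A}w_j\chi_{A\cup\{j\}}$. On the cube, multiplication by $\ell$ equals $\partial_{\mathbf w}^*+\partial_{\mathbf w}-\beta$.

Inserting one index commutes with deleting a different one. Hence $\partial_{\mathbf w}\partial_{\mathbf w}^*-\partial_{\mathbf w}^*\partial_{\mathbf w}$ multiplies $\chi_A$ by $\sum_{j\notin A}w_j^2-\sum_{j\in A}w_j^2\ge N-5|A|$. For $\deg q_0\le k$, this gives
$$\|\partial_{\mathbf w}^*q_0\|^2\ge\|\partial_{\mathbf w}q_0\|^2+\tfrac N2\|q_0\|^2.\tag{5}$$

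We show by induction on $j=\deg f$ that $h$ and $q$ can be chosen of degree at most $j$, with $\|q\|\le\frac12(3^j-1)\|f\|$. For $j=0$, take $q=0$.

For $j\ge1$, split the degree-$j$ part of $f$ orthogonally as $h_0+\partial_{\mathbf w}^*q_0$, with $h_0$ harmonic and $q_0$ homogeneous of degree $j-1$. Then $\|\partial_{\mathbf w}^*q_0\|\le\|f\|$. By (5), each of $\|q_0\|$, $\|\partial_{\mathbf w}q_0\|$ and $\|\beta q_0\|$ is at most $\|f\|$. Writing $f_{<j}$ for the lower-degree part of $f$, we see that
$$f-h_0-\ell q_0=f_{<j}-\partial_{\mathbf w}q_0+\beta q_0$$
has degree below $j$ and norm at most $3\|f\|$. Applying the induction hypothesis to it completes the step.

Finally, $\max|q|\le\sqrt B\,3^k\|f\|\le B\|f\|$. □

### 4.2 Low and High Frequencies

For a function $f$ on the cube, let $\Phi_f(\xi)=\mathbb E_{\mathbf y}[f(\mathbf y)e^{i\xi\ell(\mathbf y)}]$.

**Lemma 2.** *If $h$ is harmonic of degree at most $k$ and $\|h\|=1$, then*
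$$\int_{-1/2}^{1/2}\Phi_{h^2}(\xi)\,d\xi\ge\frac{0.4}{\sqrt N}.$$

*Proof.* Fix $|\xi|\le1/2$ and put $m_j=i\tan(\xi w_j)$. Direct calculation gives
$$\mathbb E_{\mathbf y}[(y_j-m_j)e^{i\xi w_jy_j}]=0,\qquad\mathbb E_{\mathbf y}[(y_j-m_j)^2e^{i\xi w_jy_j}]=1/\cos(\xi w_j).$$
Expand $h(\mathbf y)=\sum_{|A|\le k}c_A\prod_{j\in A}(y_j-m_j)$. The cross terms in $h^2$ average to zero, so
$$\Phi_{h^2}(\xi)=e^{-i\xi\beta}\sum_Ac_A^2G_A(\xi),\qquad G_A(\xi)=\frac{\prod_{j\notin A}\cos(\xi w_j)}{\prod_{j\in A}\cos(\xi w_j)}.\tag{6}$$
Since $e^{-s^2}\le\cos s\le e^{-s^2/2}$ for $|s|\le1$, we have
$$e^{-4N\xi^2}\le G_A(\xi)\le e^{-0.45N\xi^2}.$$

We next compare $c_A$ with $h_A$. The $c_A$ are the coefficients of $h(\mathbf y+\mathbf m)$. A harmonic polynomial is invariant under translation by complex multiples of $\mathbf w$. Therefore
$$h(\mathbf y+\mathbf m)=h(\mathbf y+\mathbf u)=e^{\partial_{\mathbf u}}h(\mathbf y),\qquad\text{where }\mathbf u=\mathbf m-i\xi\mathbf w.$$
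The inequality $|\tan s-s|\le0.6|s|^3$ on $[-1,1]$ gives $\|\mathbf u\|_2\le5\sqrt N|\xi|^3$. By Cauchy–Schwarz, any $f$ of degree at most $k$ satisfies
$$\|\partial_{\mathbf u}f\|^2\le\|\mathbf u\|_2^2\sum_A\sum_{j\notin A}|f_{A\cup\{j\}}|^2\le k\|\mathbf u\|_2^2\|f\|^2.$$
So $\partial_{\mathbf u}$ has norm at most $a=0.16N|\xi|^3$ on these polynomials. Factoring $c_A^2-h_A^2$ and applying Cauchy–Schwarz again,
$$\sum_A|c_A^2-h_A^2|\le(e^a-1)(e^a+1)\le2ae^{2a}\le0.32N|\xi|^3e^{0.16N\xi^2}.$$

Replacing $c_A$ by $h_A$ in (6) thus changes the integral by at most
$$\int_{\mathbb R}0.32N|\xi|^3e^{-0.29N\xi^2}d\xi=O(1/N).$$
Each $G_A$ is even, and $\cos(\xi\beta)\ge1-N\xi^2/8$. Hence
$$\int_{-1/2}^{1/2}e^{-i\xi\beta}G_A\,d\xi\ge\int_{-1/2}^{1/2}e^{-4N\xi^2}d\xi-\frac N8\int_{\mathbb R}\xi^2e^{-0.45N\xi^2}d\xi\ge\frac{0.88-0.37}{\sqrt N}.$$
Summing with the weights $h_A^2$ proves the lemma. □

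Let $\psi_1(s)=s\max(1-|s|,0)$ and $\psi_0=|\psi_1|$. Their transforms $\hat\psi_r(\zeta)=\int\psi_r(s)e^{-i\zeta s}ds$ are $O(\zeta^{-2})$ at infinity and satisfy
$$|\hat\psi_r|\le1,\qquad|\hat\psi_r(\zeta)-\hat\psi_r(0)|\le|\zeta|,\qquad\hat\psi_0(0)=\tfrac13,\qquad\hat\psi_1(0)=0.\tag{7}$$
For $\delta>0$ and $r\in\{0,1\}$, Fourier inversion gives
$$J_r(f):=\frac{2\pi}\delta\,\mathbb E_{\mathbf y}[f\,\psi_r(\ell/\delta)]=\int_{\mathbb R}\hat\psi_r(\delta\xi)\Phi_f(\xi)\,d\xi.\tag{8}$$
Let $R_r(A)$ be the part of this integral over $|\xi|>1/2$ when $f=\chi_A$.

**Lemma 3.** *Let the $w_j$ be independent and uniform on $[1,2]$, and let $\beta$ be deterministic. For every $A$ and $r$,*
$$\mathbb E_{\mathbf w}|R_r(A)|^2=O\big(N^2\,0.98^N+2^{-N}/\delta\big).$$

*Proof.* The integrals over the two half-lines are conjugate, so it suffices to treat $\xi>1/2$. We have
$$\Phi_{\chi_A}(\xi)=e^{-i\xi\beta}i^{|A|}\prod_{j\in A}\sin(\xi w_j)\prod_{j\notin A}\cos(\xi w_j).$$
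Let $\phi(s)=|\mathbb Ee^{isw_1}|=|2\sin(s/2)/s|$. Then $\phi(s)\le\min(1,2/|s|)$, and $\phi(s)\le0.96$ for $s\ge1$. The product-to-sum formulas and independence give
$$\big|\mathbb E_{\mathbf w}\Phi_{\chi_A}(\xi)\overline{\Phi_{\chi_A}(\xi')}\big|\le2^{-N}\big(\phi(\xi-\xi')+\phi(\xi+\xi')\big)^N.\tag{9}$$

Write the second moment as a double integral over $\xi,\xi'>1/2$. The region $\xi+\xi'\le N$ contributes at most $N^2\,0.98^N$.

On the remaining region, $\phi(\xi+\xi')\le\min(2/N,2/|\xi-\xi'|)$. So (9) is at most $2^{-N}T(\xi-\xi')$, where $T(s)=e^2$ for $|s|\le4$ and $T(s)=16/s^2$ otherwise. Bound $|\hat\psi_r(\delta\xi)\hat\psi_r(\delta\xi')|$ by the mean of the two squares. This region then contributes at most
$$2^{-N}\int_{\mathbb R} T(s)\,ds\int_{\mathbb R}|\hat\psi_r(\delta\xi)|^2d\xi=O(2^{-N}/\delta).\qquad\square$$

### 4.3 The Lower Bound

**Theorem 1.** *Let the $w_j$ be independent and uniform on $[1,2]$. Fix $|\beta|\le\sqrt N/2$ and $k\le N/1000$, and put $\delta=N^3B^22^{-N}$. With probability $1-O(1/N)$, both of the following hold.*

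*(i) On the cube, $\ell$ takes a value in $(0,\delta)$ and a value in $(-\delta,0)$.*

*(ii) If $\deg f\le k$ and $f\ell\ge\gamma>0$ on the cube, then*
$$\|f\|\ge\frac{\gamma\,4^N}{N^6B^5}.$$

Part (i) is a weak form of known estimates for number partitioning. The new statement is (ii).

*Proof.* Define
$$Z=\sum_{|A|,|A'|\le k}|R_0(A\triangle A')|^2+B\sum_{|A|\le k}|R_1(A)|^2.$$
Since $B^2\,0.98^N\le2^{-0.005N}$, Lemma 3 gives $\mathbb EZ=O(N^{-3})$. By Markov's inequality, $Z\le N^{-2}$ with probability $1-O(1/N)$. Assume this event.

We claim that no nonzero harmonic $h$ of degree at most $k$ satisfies $h\ell\ge0$ throughout the slab $\{\mathbf y:|\ell(\mathbf y)|<\delta\}$. Suppose one does, and scale it so that $\|h\|=1$.

Split (8) at $|\xi|=1/2$. Use (7) and Lemma 2 on the low frequencies, and Cauchy–Schwarz with $Z\le N^{-2}$ on the high ones. This gives
$$J_0(h^2)\ge\frac{0.4}{3\sqrt N}-\delta-\frac1N,\qquad|J_1(h)|\le\delta+\frac1{N\sqrt B}.$$
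The sign condition means that $h\psi_1(\ell/\delta)=|h|\psi_0(\ell/\delta)$. Since $|h|\le\sqrt B$,
$$J_0(h^2)\le\sqrt B\,J_1(h)\le\sqrt B\,\delta+\frac1N.$$
As $\sqrt B\delta$ is exponentially small, the two bounds on $J_0(h^2)$ are contradictory. This proves the claim. Taking $h=1$ and $h=-1$ gives (i).

For (ii), suppose $\|f\|<\gamma/(B\delta^2)$ and write $f=h+\ell q$ as in Lemma 1. On the slab,
$$h\ell=f\ell-\ell^2q\ge\gamma-\delta^2B\|f\|>0.$$
The slab is nonempty by (i), so $h\ne0$. This contradicts the claim. □

## 5 Application I: The Size of COP Prices

Section 5.1 gives a deterministic bound. Sections 5.2 and 5.3 treat two random markets.

### 5.1 Revenue Neutrality

**Theorem 2.** *Suppose that in an optimal dispatch of a one-period market, generator $m$ is part-loaded: $\underline P_m<p_m^*<w_m$. Then every exact dual solution has $\mu=c_m$ and $\rho\ge F_m/p_m^{*2}$. Consequently,*
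$$\Pi^{\rm u}\ge c_md+F_m\frac{d^2}{p_m^{*2}},\qquad\Pi\ge v+F_m\frac{d^2-\sum_gp_g^{*2}}{p_m^{*2}}.$$

*Proof.* Change $p_m^*$ by a small $s$ of either sign. Then (4) reads $c_ms\ge\mu s-\rho s^2$, so $\mu=c_m$ and $\rho\ge0$. Next switch generator $m$ off. Then (4) reads $-F_m-c_mp_m^*\ge-c_mp_m^*-\rho p_m^{*2}$, which bounds $\rho$. The definition of $\Pi^{\rm u}$ and Proposition 1 give the rest. □

If $F_m>0$ and a second generator produces, then $\Pi>v$. No exact solution is then revenue neutral, and the dual printed in Guo et al. (2021) cannot attain $v$.

### 5.2 Start-Up Costs Equal to Capacity

Let $\mathcal M_N$ be the one-period market with independent capacities uniform on $[1,2]$ and
$$F_g=w_g,\qquad c_g=\underline P_g=0,\qquad d=\tfrac12\Big(\sum_gw_g+\beta\Big),$$
where $\beta$ is deterministic and $|\beta|\le\sqrt N/2$.

A commitment $\mathbf z$ has excess capacity $\mathrm{ex}(\mathbf z)=\mathbf w^\top\mathbf z-d=\frac12\ell(2\mathbf z-\mathbf 1)$. Let $\mathbf x(\mathbf z)\in\mathcal X$ be its *full-load dispatch*, in which every committed unit runs at capacity. The CHP price is 1 and $v_{\rm LP}=d$. The gap $\Gamma=v-d$ is the least nonnegative excess.

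Put $\delta_0=N^32^{-N}$ and $\varepsilon=N^{-4}2^{-N}$.

**Lemma 4.** *With probability $1-O(1/N)$:*

*(a) $\varepsilon\le\Gamma<\delta_0/2$, and some $\mathbf z^-$ has $-\delta_0/2<\mathrm{ex}(\mathbf z^-)<0$;*

*(b) every $\mathbf z\ne\mathbf z^*$ has $\mathrm{ex}(\mathbf z)\le-\varepsilon$ or $\mathrm{ex}(\mathbf z)\ge\Gamma+\varepsilon$.*

*Proof.* Theorem 1(i) with $k=0$ gives $\mathbf z^-$ and the upper bound on $\Gamma$. Each $\ell(\mathbf y)$ has density at most 1. So $|\ell(\mathbf y)|\ge2\varepsilon$ for all $\mathbf y$, except with probability $O(N^{-4})$.

It remains to exclude pairs $\mathbf y\ne\mathbf y'$ with $|\ell(\mathbf y)|<\delta_0$ and $|\ell(\mathbf y)-\ell(\mathbf y')|<2\varepsilon$. The second event has probability at most $2\varepsilon$, which suffices for the $2^N$ pairs with $\mathbf y'=-\mathbf y$. Any other pair agrees in some coordinate $j$, and the second event does not involve $w_j$. Given the other weights, the first event has probability at most $2\delta_0$. The union bound over these pairs is $4^N\cdot4\varepsilon\delta_0=4/N$. □

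**Theorem 3.** *With probability $1-O(1/N)$, the market $\mathcal M_N$ has the following properties.*

*(i) Every dual solution with $D\ge v_{\rm LP}+\Gamma/2$ has $\Pi,\Pi^{\rm u}\ge N^{-10}2^N$.*

*(ii) Some exact solution has $\Pi,\Pi^{\rm u}\le N^{23}2^N$ and covers each generator's cost through uniform prices.*

*Proof.* Assume the conclusions of Lemma 4, and note that $d=\Theta(N)$.

(i) At $\mathbf x(\mathbf z)$, inequality (4) gives
$$(1-\mu)\,\mathrm{ex}(\mathbf z)+\rho\,\mathrm{ex}(\mathbf z)^2\ge\Gamma/2.$$
The first term is nonpositive for one of $\mathbf z^*$ and $\mathbf z^-$. Hence $\rho\ge2\Gamma/\delta_0^2\ge N^{-10}2^N$.

The inequality at $\mathbf z^-$ also gives $\mu\ge-\rho$, so $\Pi^{\rm u}\ge\rho(d^2-d)\ge\rho$. Since $\sum_gp_g^{*2}\le2d$, Proposition 1 gives $\Pi\ge v+\rho(d^2-2d)-N\Gamma\ge\rho$.

(ii) For $\mathbf x\ge0$, define the residuals
$$r_0=P-d,\qquad r_g=z_g+\eta_g-1,\qquad r_g'=p_g+\overline s_g-w_gz_g,$$
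and let $\tau$ be the Euclidean norm of the vector of all residuals. Set $M=4N^7$ and $K=20M^2N^2/\varepsilon$, and note that $M\ge8\Gamma/\varepsilon$. The polynomial
$$L=\mathbf w^\top\mathbf z-v+K\tau^2+\sum_g\big[Mz_g(1-z_g)+(M-w_g)z_g^*r_g\big]$$
has the form (3), with $D=v$, $\mu=0$ and $\rho=K$. We show that it is nonnegative on the orthant.

Let $(u_g,\sigma_g)=(\eta_g,-w_g)$ if $z_g^*=1$, and $(u_g,\sigma_g)=(z_g,w_g)$ otherwise. Substitution gives
$$L=K\tau^2+\boldsymbol\sigma^\top\mathbf u+M\sum_gu_g(1-u_g)+M\sum_gz_g^*(2u_gr_g-r_g^2).$$
Put $\bar u_g=\min(u_g,1)$. Since $0\le u_g\le1+r_g$, we have $0\le u_g-\bar u_g\le\bar u_g|r_g|$. It follows that
$$\begin{aligned}\sigma_gu_g&\ge\sigma_g\bar u_g-2\bar u_g|r_g|,\\u_g(1-u_g)&\ge\bar u_g(1-\bar u_g)-\bar u_g|r_g|-r_g^2,\\2u_gr_g-r_g^2&\ge-2\bar u_g|r_g|-3r_g^2.\end{aligned}$$
Round $\bar{\mathbf u}$ to a nearest binary vector $\mathbf u^\circ$, and let $\Delta=\|\bar{\mathbf u}-\mathbf u^\circ\|_1$. Then $\sum_g\bar u_g(1-\bar u_g)\ge\Delta/2$, so
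$$L\ge(K-4M)\tau^2+\boldsymbol\sigma^\top\bar{\mathbf u}+\tfrac12M\Delta-4M\tau\sum_g\bar u_g.\tag{10}$$
We also have $v+\boldsymbol\sigma^\top\mathbf u+\sum_gz_g^*w_gr_g=\mathbf w^\top\mathbf z\ge d+r_0-\sum_gr'_g$. Therefore
$$\Gamma+\boldsymbol\sigma^\top\bar{\mathbf u}\ge-6N\tau.\tag{11}$$

Suppose first that $\mathbf u^\circ=\mathbf 0$. Then $\sum_g\bar u_g=\Delta\le N$ and $\boldsymbol\sigma^\top\bar{\mathbf u}\ge-M\Delta/4$. Using $4\tau\le\frac14+16\tau^2$ in (10) gives $L\ge(K-4M-16MN)\tau^2\ge0$.

Otherwise, flip $\mathbf z^*$ on the support of $\mathbf u^\circ$ to obtain $\mathbf z^\circ\ne\mathbf z^*$. Its excess $\Gamma+\boldsymbol\sigma^\top\mathbf u^\circ$ is within $2\Delta$ of $\Gamma+\boldsymbol\sigma^\top\bar{\mathbf u}$. Lemma 4(b) leaves two cases.

- If $\mathrm{ex}(\mathbf z^\circ)\ge\Gamma+\varepsilon$, then $\boldsymbol\sigma^\top\bar{\mathbf u}+\frac12M\Delta\ge\varepsilon$.
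- If $\mathrm{ex}(\mathbf z^\circ)\le-\varepsilon$, then (11) gives $2\Delta\ge\varepsilon-6N\tau$. Hence
$$\boldsymbol\sigma^\top\bar{\mathbf u}+\tfrac12M\Delta\ge-\Gamma-6N\tau+\tfrac14M(\varepsilon-6N\tau)\ge\varepsilon-3MN\tau.$$

In both cases (10) gives $L\ge16M^2N^2\tau^2/\varepsilon-7MN\tau+\varepsilon$. This quadratic in $\tau$ has negative discriminant, so $L\ge0$.

Finally, $K=320N^{20}2^N$. The payments are $\Pi^{\rm u}=Kd^2$ and $\Pi=v+L(\mathbf 0)\le v+K(d^2+N)$. Each committed unit produces at least $1-\Gamma$ at the unit price $Kd$, which covers its cost. □

### 5.3 Independent Start-Up Costs

When generators differ in efficiency, we apply Theorem 1 to those near the margin. Working with such a core is standard for random knapsack problems (Lueker, 1982).

**Theorem 4.** *Modify $\mathcal M_N$ by taking $\beta=0$ and $F_g=\theta_gw_g$, where the $\theta_g$ are uniform on $[1,2]$ and independent of each other and of $\mathbf w$. With probability $1-O(1/\log N)$, every exact dual solution has $\Pi,\Pi^{\rm u}=\Omega(N^3/\log^2N)$.*

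*Proof.* Almost surely no commitment has zero excess. Loading the optimal commitment in proportion to capacity then leaves its units part-loaded, so $\mu=0$ by Theorem 2.

Let $n=\lceil2\log_2N\rceil$ and $\Delta=8n^2/N$. Sort the generators by increasing $\theta_g$. Grow a left set from the cheap end and a right set from the expensive end, always extending the set with smaller total capacity, until $n$ generators remain. Call these the core. The two totals $W_{\rm left}$ and $W_{\rm right}$ differ by at most 2.

The core's capacities have not been inspected, so they are still independent and uniform. Its position is independent of the sorted values of $\theta$. The range of $\theta$ on the core therefore has mean $(n-1)/(N+1)$ and variance at most $n/N^2$. By Chebyshev's inequality it is at most $2n/N$ with probability $1-O(1/n)$.

Apply Theorem 1(i) to the core, with $k=0$ and offset $W_{\rm right}-W_{\rm left}-2\Delta$. With probability $1-O(1/n)$, the left set and some subset of the core form a commitment $\mathbf z$ with $-2\Delta<\mathrm{ex}(\mathbf z)<-\Delta$.

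Let $\bar\theta$ be the least $\theta_g$ in the core, and put $C=\sum_{g\in\rm left}(\theta_g-\bar\theta)w_g$. Every feasible commitment costs at least $\bar\theta d+C$. The commitment $\mathbf z$ costs at most
$$\bar\theta(d-\Delta)+C+4n^2/N\le v-\Delta/2.$$
Inequality (4) at $\mathbf x(\mathbf z)$ now gives $\rho\ge1/(8\Delta)=N/(64n^2)$. To finish, use $\Pi^{\rm u}=\rho d^2$ and Proposition 1. □

## 6 Application II: Higher-Order Prices

Theorem 3 could be a defect of Burer's particular lifting. We now allow the price of energy to be a polynomial in the decisions of all generators.

In a one-period market, a *price of degree $k$ and value $D$* is a polynomial $\pi(\mathbf x)$ of degree at most $k$ such that
$$\mathbf c^\top\mathbf x-\pi(\mathbf x)\big(P(\mathbf x)-d\big)\ge D\qquad\forall\mathbf x\in\mathcal X.\tag{12}$$
CHP has degree 0. By (4), every COP solution gives the degree-1 price $\mu-\rho(P-d)$.

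More generally, multiply the equations of UC, including $z_g^2=z_g$, by polynomials up to total degree $k+1$, and require the moment tensor to be completely positive. A dual solution is then a polynomial that is nonnegative on the orthant. Restricting it to $\mathcal X$ yields (12) with degree $k$.

We measure a price by its root mean square $\|\pi\|$ over the $2^N$ full-load dispatches. As before, $B=\sum_{j\le k}\binom Nj$.

**Theorem 5.** *Fix $k\le N/1000$. With probability $1-O(1/N)$, the market $\mathcal M_N$ has the following properties.*

*(i) Every price of degree $k$ and value at least $v_{\rm LP}+\Gamma/2$ satisfies*
$$\|\pi-1\|\ge\frac{2^N}{N^{10}B^5}.$$
*This is at least $2^{0.93N}$ for large $N$, and it is $2^{N-o(N)}$ when $k=o(N)$.*

*(ii) Some price of degree 1 and value $v$ has $\|\pi\|\le N^{23}2^N$.*

*(iii) Some price of degree $N$ and value $v$ satisfies $0\le\pi\le N^7$ on $\mathcal X$.*

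*Proof.* Assume the conclusions of Theorem 1 and Lemma 4.

(i) The map $\mathbf z\mapsto\mathbf x(\mathbf z)$ is affine. So $f(\mathbf y)=1-\pi(\mathbf x(\mathbf z))$, with $\mathbf y=2\mathbf z-\mathbf 1$, has degree at most $k$. At a full-load dispatch, cost equals output. A price of value $d+\gamma$ with $\gamma>0$ therefore satisfies $f\ell\ge2\gamma$, and Theorem 1 gives
$$\|\pi-1\|\ge\frac{2\gamma\,4^N}{N^6B^5}.\tag{13}$$
Now use $2\gamma\ge\Gamma\ge\varepsilon$. The two estimates follow from $B\le2^{0.012N}$, and from $B=2^{o(N)}$ when $k=o(N)$.

(ii) Take $\pi=-K(P-d)$ from the proof of Theorem 3.

(iii) Set $\pi=0$ if $\mathrm{ex}(\mathbf z)>0$, and $\pi=1+\Gamma/|\mathrm{ex}(\mathbf z)|$ otherwise. Like any function of $\mathbf z\in\{0,1\}^N$, this is a polynomial of degree at most $N$. It is at most $1+\Gamma/\varepsilon\le N^7$.

In the first case the cost is at least $v$. In the second, $P-d\le\mathrm{ex}(\mathbf z)<0$, so the left side of (12) is at least $d+\mathrm{ex}(\mathbf z)+|\mathrm{ex}(\mathbf z)|+\Gamma=v$. □

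The gap in $\mathcal M_N$ is tiny, but the obstruction also occurs when the gap is large.

**Corollary 1.** *Modify $\mathcal M_N$ by setting $\underline P_g=w_g$. Add one generator with output range $[0,2]$, start-up cost $N$ and no production cost. Fix $k\le N/1000$. With probability $1-O(1/N)$, we have $v-v_{\rm LP}\ge v/3$, and every price of degree $k$ and value $v_{\rm LP}+\gamma$ with $\gamma>0$ satisfies (13). Here the norm is taken with the added generator off.*

*Proof.* Cost is at least output in the relaxation, so again $v_{\rm LP}=d$. By Lemma 4, no commitment of the original units meets $d$ exactly, while $\mathbf z^-$ together with the added unit does. Hence $N+d-2\le v\le N+d$, which gives the first claim. With the added unit off, the proof of (13) is unchanged. □

In this market, improving on CHP by one unit of cost needs a price of size $4^{N-o(N)}$ at every degree $o(N)$.

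**Remark 2.** Let $f$ have degree $o(N)$ and the same strict sign as $\ell$ on the cube. Apply Theorem 1 with $\gamma=\min|f|\cdot\min|\ell|$, and use Lemma 4. With high probability, every such $f$ has $\min|f|/\|f\|\le2^{-N+o(N)}$. The choice $f=\ell$ achieves $2^{-N-o(N)}$, so the exponent is exact.

## 7 Numerical Illustrations

The deterministic bounds are already substantial on the instances of Guo et al. (2021). The figures below can be checked by hand.

### 7.1 Scarf's Example

There are six smokestack units, five high-technology units and five medium-technology units. Their parameters $(F,c,\underline P,w)$ are $(53,3,0,16)$, $(30,2,0,7)$ and $(0,7,2,6)$.

Since $\sum_g\underline P_g^2=20$, Proposition 2 applies at every feasible load $d\ge5$. The printed dual then has exactly the CHP value. This is consistent with the agreement between COP and CHP prices that Guo et al. observed using a semidefinite approximation.

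Now take $d=130$. Running the first eleven units, with one smokestack unit at 15, costs 823. To see that this is optimal, value output at 7 per unit, so that cost equals 910 minus total profit. Total profit is at most 91. Switching off one of the eleven units loses at least 5. Keeping all of them on loses at least 4, because their capacity is 131.

An exact solution thus has $\mu=3$. Run six smokestack and four high-technology units at capacity, and one medium-technology unit at 5.5. This produces 129.5 at cost 820.5, so (4) gives $\rho\ge4$.

### 7.2 The Two-Generator UC Instance

The loads are $(508,644,742,776)$. The generators have ranges $[297,620]$ and $[238,496]$, production costs 25 and 25.5, and start-up cost 140.94 after the first hour. Only generator 1 can run in hour 1, and both must run afterward, optimally with generator 2 at 238.

Generator 1 is always part-loaded. As in Theorem 2, exact solutions have $\mu_t=25$ and $\rho_t\ge0$. Delay generator 2 by one hour and run generator 1 at 620 in hour 2. This saves 719 and lowers output by 24, so (4) gives $\rho_2\ge119/576$.

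Table 2 lists the resulting payments, using Proposition 1 for $\Pi$.

Table 2: Lower Bounds for Exact Dual Solutions

| Instance | Optimal cost | $\Pi^{\rm u}$ at least | $\Pi$ at least |
|---|---|---|---|
| Scarf, $d=130$ | 823 | 67,990 | 61,423 |
| Two generators | 67,247.94 | 152,433 | 107,174 |

In particular, the revenue neutrality reported for the two-generator instance cannot come from an exactly feasible point of the printed dual.

## 8 Conclusion

Copositive duality can close the gap of a discrete market, but the resulting prices need not be comparable to its costs. In $\mathcal M_N$ the least exact payment is $2^N$ up to polynomial factors. Polynomial prices of sublinear degree have the same exponent.

The exponential bounds concern real-valued capacities and exact load balance. They do not cover nonpolynomial prices or formulations with new variables that link generators. For general polynomial prices, they bound the price across commitments rather than a payment at the optimal dispatch.

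Three questions remain open: the exponent at other load factors, the degree between $N/1000$ and $N$ at which moderate prices appear, and whether Theorem 4 is tight up to logarithmic factors.

## References

[1] R. Brown, D. E. Bernal Neira, D. Venturelli, and M. Pavone. A copositive framework for analysis of hybrid Ising-classical algorithms. *SIAM J. Optim.*, 2024. arXiv:2207.13630.

[2] S. Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. *Math. Program.*, 120(2):479–495, 2009.

[3] D. Cifuentes, S. S. Dey, and J. Xu. Sensitivity analysis for mixed binary quadratic programming. *IPCO*, 2024. Numbering follows the full version, arXiv:2312.06714.

[4] M. J. Feizollahi, S. Ahmed, and A. Sun. Exact augmented Lagrangian duality for mixed integer linear programming. *Math. Program.*, 161:365–387, 2017.

[5] Y. Filmus and E. Mossel. Harmonicity and invariance on slices of the Boolean cube. *Probab. Theory Related Fields*, 175:721–782, 2019.

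[6] M. Ghosh, A. Lesage-Landry, and J. A. Taylor. Copositive characterizations of convex hull pricing. arXiv:2607.11590, 2026.

[7] P. R. Gribik, W. W. Hogan, and S. L. Pope. Market-clearing electricity prices and energy uplift. Harvard Electricity Policy Group, 2007.

[8] X. Gu, S. Ahmed, and S. S. Dey. Exact augmented Lagrangian duality for mixed integer quadratic programming. *SIAM J. Optim.*, 30(1):781–797, 2020.

[9] C. Guo, M. Bodur, and J. A. Taylor. Copositive duality for discrete markets and games. arXiv:2101.05379, 2021.

[10] C. Guo, M. Bodur, and J. A. Taylor. Copositive duality for discrete energy markets. *Management Sci.*, 72(3):2022–2040, 2026a.

[11] C. Guo, L. Henderson, R. Cory-Wright, and B. Yang. Pricing discrete and nonlinear markets with semidefinite relaxations. arXiv:2602.15722, 2026b.

[12] W. W. Hogan and B. J. Ring. On minimum-uplift pricing for electricity markets. Harvard Electricity Policy Group, 2003.

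[13] N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko. Probabilistic analysis of optimum partitioning. *J. Appl. Probab.*, 23(3):626–645, 1986.

[14] G. S. Lueker. On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability–Computer Science: The Interface*, vol. 1. Birkhäuser, 1982.

[15] R. O'Donnell. SOS is not obviously automatizable, even approximately. *ITCS*, 2017.

[16] J. Peña, J. C. Vera, and L. F. Zuluaga. Completely positive reformulations for polynomial optimization. *Math. Program.*, 151:405–431, 2015.

[17] A. A. Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, 33(1):73–96, 2013.

[18] A. A. Sherstov. The hardest halfspace. *Comput. Complexity*, 30, 2021. arXiv:1902.01765.
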